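# Reinforcement Learning with Unbounded State Space: Exact Minimax Rates from One Stabilizing Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In queueing and inventory problems the state space and the cost are unbounded, and one usually knows a stabilizing policy but not an optimal one. Finite-time guarantees for Reinforcement Learning in general models of this kind assume more: the optimal policy, or every policy in a comparison class, must also satisfy a stability condition. We remove this assumption and determine how fast the optimal average cost can be learned.

Suppose that one known policy gives a Lyapunov function $L$ a drift of $-\varepsilon$, and that the cost is of order $L^p$. We identify an explicit exponent $\alpha>p+1$ that governs the problem. (i) Under an optimal policy, $L$ has finite moments of all orders below $\alpha-1$, and this range is sharp. (ii) If the number of unknown transition laws below level $\ell$ grows as $\ell^d$, the minimax regret on one trajectory is $\tilde\Theta(T^{\max\{1/2,\,(p+1+d)/(\alpha+d)\}})$. (iii) With bounded jumps and $N$ calls to a simulator, the minimax excess cost is $\tilde\Theta(N^{-\min\{1/2,\,(\alpha-p-1)/(d+1)\}})$. For two queues with linear cost, unit jumps and unknown state-dependent dynamics, the minimax regret is $\tilde\Theta(T^{\max\{1/2,\,1-\varepsilon\}})$.

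## 1 Introduction

Reinforcement Learning (RL) is increasingly used to control queues and other resource allocation systems [1]. The Markov Decision Processes (MDPs) that describe these systems have infinitely many states, and their costs grow with the state. They also come with prior knowledge. A simple rule such as MaxWeight [2] keeps the system stable, and a Lyapunov function certifies this. The rule may be far from optimal, and the purpose of learning is to close the gap.

The finite-time theory of such problems is recent. Murthy et al. [3] analyzed natural policy gradient on countable state spaces, given a critic. Haque and Maguluri [4] obtained finite-time bounds for a temporal difference critic from a general theorem on stochastic approximation with unbounded Markovian noise. The first work assumes a drift condition for every policy considered. The second assumes geometric mixing and fourth moments for the policy being evaluated. The other general results known to us likewise assume that the optimal policy is quantitatively stable, or compare only with policies that are. Such a hypothesis is hard to check, because the optimal policy is the unknown. The question behind this line of work has therefore remained open: *given one stabilizing policy, how fast can one learn to act optimally?*

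It is natural to expect the finite-state answer, namely regret $\tilde O(\sqrt T)$. When jumps are bounded, the stabilizing policy can hold the state below $O(\log T)$, so the problem resembles a small finite MDP. We show that this expectation is false and find the correct rate.

**Minimax Rates for RL with Unbounded State Space:** Our main result consists of upper and lower bounds that match up to logarithms.

> **Informal Theorem.** A drift condition for one known policy suffices to learn the optimal average cost at a polynomial rate. The best possible exponent is an explicit function of the drift $\varepsilon$. Regret $\tilde O(\sqrt T)$ is attainable exactly when the drift and the moments of the jumps exceed a threshold. For small $\varepsilon$, the minimax regret is $T^{1-\Theta(\varepsilon)}$.

The benchmark is the best of all policies. The result covers tabular and parametric models, polynomial costs, and jumps with finitely many moments. For bounded jumps we also find the minimax rate with a simulator.

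**Sharp Stability of the Optimal Policy:** The slow rates arise because an optimal policy can have power-law tails even when jumps are bounded and a light-tailed policy is available. We determine the heaviest possible tail. This also gives the sharp error of the common practice of switching to the stabilizing policy above a threshold.

**Methodological Contribution:** We build a Lyapunov function for the unknown optimal policy out of two objects: the given function $L$ and the solution $h$ of the optimality equation. It is strictly concave in $h$, so its drift controls the variance of $h$ as well as the tail of $L$. We pair it with an optimistic planner that is charged for its own variance. As a result, the regret analysis needs moment bounds only for the optimal policy.

## 2 Related Work

**RL with Unbounded State Space:** Shah, Xie and Xu [5] obtain stability from a simulator when the optimal policy has a Lyapunov function. Liu, Xie and Modiano [6] learn below a threshold and use a known stabilizing policy above it. We borrow this architecture. The fast decay of their truncation error relies on a further drift hypothesis for optimal policies. Adler and Subramanian [7] prove $\tilde O(\sqrt T)$ Bayesian regret when the optimal policy of each candidate model is geometrically ergodic in every candidate model. The closest recent work [8] characterizes minimax sample complexity relative to the policies that satisfy a prescribed drift condition. Our benchmark is unrestricted, and our lower bounds show that this matters. Faster rates are known for special systems, such as learning the $c\mu$ rule [9].

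**Finite Average-Cost MDPs:** Optimism with count doubling goes back to [10], and planning with a constrained value function appears in [11]. Minimax and variance-dependent bounds are given in [12, 13]. They depend on the number of states and on the span of the bias, both of which are infinite here. The comparison of means through variance and Hellinger distance is a standard tool for second-order bounds [14].

**Optimal Control and Tails:** We use the vanishing discount method for countable MDPs [15]. Gamarnik and Meyn [16] showed that a stable queueing policy need not have exponential tails. In our example, heavy tails are forced by optimality. The self-improvement of moments in Theorem 3.1 is analogous to Gehring's lemma [17] and to the sharp reverse Hölder inequality for $A_1$ weights [18]. Proving a sharp inequality with a special function of two variables follows Burkholder [19].

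## 3 Problem Setting and Main Result

Consider an MDP with a countable state space $\mathcal S$, a finite action set, a known cost $c(s,a)$ and an unknown kernel $P(\cdot|s,a)$. A known function $L:\mathcal S\to[1,\infty)$ with finite sublevel sets gives the *level* of a state. For a transition from $s$ to $s'$, write $\Delta=L(s')-L(s)$. For a distribution $Q$, write $Qf$ and $\mathrm{Var}_Q f$ for the mean and variance of $f$.

**Assumption 3.1.** There are $p\ge1$, $q\in(p+1,\infty]$ and $\kappa,b_+,b_-\in(0,1]$ such that, for every $(s,a)$,
$$\kappa L(s)^p\le c(s,a)\le L(s)^p,\qquad \|\Delta\|_{L^q}\le1,\qquad -b_-\le \mathbb E\Delta\le b_+ .$$

*Remark.* The third condition follows from the second with $b_\pm=1$. Smaller values improve the rates.

**Assumption 3.2.** There are a known policy $\pi_0$, mapping states to actions, and constants $r\ge1$ and $\varepsilon\in(0,b_-]$ with $\kappa\varepsilon<b_-$, such that $\mathbb E\Delta\le-\varepsilon$ under $\pi_0$ outside $\mathcal C=\{L\le r\}$. The initial state lies in $\mathcal C$.

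**Assumption 3.3.** There is a finite function $H$ such that any state of level at most $\ell$ can be reached from any state of $\mathcal C$, under some policy, at expected total cost at most $H(\ell)$.

*Remark.* This is a local version of the finite diameter assumption, and only one value of $H$ is used. No drift condition is imposed on any policy other than $\pi_0$.

The last assumption measures how much there is to learn.

**Assumption 3.4.** Each pair $(s,a)$ has a known *type* $\tau(s,a)$, and each type $\tau$ has an unknown probability vector $\theta_\tau$ on $\{1,\dots,J\}$. When $a$ is played at $s$, an outcome $j\sim\theta_{\tau(s,a)}$ is drawn and observed. The next state then follows a known kernel $P_j(\cdot|s,a)$. For some $d\ge0$ and all $\ell\ge1$, at most $K\ell^d$ types occur in $\{L\le\ell\}$.

*Remark.* In a tabular model on the lattice $\mathbb N^d$, each pair is its own type and $j$ indexes its successors. A model with finitely many unknown laws has $d=0$.

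The optimal average cost, over all history-dependent policies, and the regret are
$$g^*=\inf_\pi\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}c(S_t,A_t),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t<T}c(S_t,A_t)-Tg^* .$$
All our rates are expressed through
$$m=p+1,\qquad \alpha_0=m\,\frac{1+\kappa\varepsilon/b_+}{1-\kappa\varepsilon/b_-},\qquad \alpha=\min\{q,\alpha_0\}>m. \tag{1}$$
The constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters of Assumptions 3.1–3.4. These parameters are known to the learner. The notation $\tilde O$ also hides powers of logarithms.

### 3.1 Stability of the Optimal Policy

**Theorem 3.1.** *Under Assumptions 3.1–3.3, the following hold.*

*(a) There is an optimal stationary policy under which $\sup_T T^{-1}\sum_{t<T}\mathbb E L(S_t)^j<\infty$ for every $j<\alpha-1$.*

*(b) For every large $R$, some stationary policy that agrees with $\pi_0$ on $\{L>R\}$ has average cost at most $g^*+\tilde O(R^{m-\alpha})$.*

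*Remark.* Finiteness of $g^*$ alone gives the moment of order $p$, and no rate of truncation. Part (a) gains $\alpha-m$ further moments, and this gain makes a polynomial learning rate possible.

### 3.2 Learning from a Single Trajectory

Lemma A.1 gives an explicit function $V_0\asymp L^m$ that bounds the cost of reaching $\mathcal C$ under $\pi_0$. Given a radius $R\ge r$, put
$$\Psi=V_0+R^m,\qquad D=C_0R^m,$$
where $C_0$ is chosen so that $\Psi\le D$ on $\{L\le 2R\}$. We call $f$ a *plan function* if
$$0\le f\le\Psi,\qquad f<\Psi\text{ on }\mathcal C,\qquad f=\Psi\text{ on }\{L>R\}.$$
A state is *active* if $f(s)<\Psi(s)$. We write $\bar f=\min\{f,D\}$. One may read $\Psi$ as the price of handing control to $\pi_0$.

Let $\mathsf H^2(\theta,\theta')=\sum_j(\sqrt{\theta_j}-\sqrt{\theta'_j})^2$. Given confidence sets $\Theta_\tau$, let $\mathcal P(s,a)$ be the set of laws $\sum_j\theta_jP_j(\cdot|s,a)$ with $\theta\in\Theta_{\tau(s,a)}$. Below, $R_0$ is a sufficiently large constant.

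> **Algorithm 1: Optimistic planning with a variance charge**
>
> Set $k=\min\{\alpha,2m+d\}$, $R=\max\{R_0,T^{1/(k+d)}\}$, $\chi=(J+m^2+2)\log(2T)$ and $\lambda(s)=L(s)^d/(R^{m+d}\log^3R)$.
>
> 1. For each type occurring in $\{L\le R\}$, let $\Theta_\tau$ initially be the whole simplex. When its number of uses reaches a power of two $n$, reset it to $\{\theta:\mathsf H^2(\theta,\hat\theta_\tau)\le\chi/n\}$, where $\hat\theta_\tau$ is the empirical law.
> 2. At time $0$ and after each reset, choose $\gamma\ge0$, a plan function $f$, and for each active $s$ an action $a(s)$ and a law $Q_s\in\mathcal P(s,a(s))$, such that
> $$c(s,a(s))+Q_s\bar f+\lambda(s)\,\mathrm{Var}_{Q_s}\bar f\le f(s)+\gamma. \tag{2}$$
> Take $\gamma$ within $1/T$ of the infimum of its feasible values.
> 3. Play $a(S_t)$ if $S_t$ is active, and $\pi_0(S_t)$ otherwise.

**Theorem 3.2.** *Under Assumptions 3.1–3.4, Algorithm 1 satisfies*
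$$\mathrm{Reg}(T)\le\tilde O(T^\beta),\qquad \beta=\max\Big\{\frac12,\ \frac{m+d}{\alpha+d}\Big\}.$$

*Remark.* Step 2 is always feasible: take $f=0$ on $\{L\le R\}$ and $\gamma$ large. It is a finite-dimensional problem, and the left side of (2) is monotone in $f$ because $2\lambda D\le1$. Our results are statistical, and we make no claim about running time.

### 3.3 Learning from a Simulator

Suppose now that the learner may sample $N$ transitions from pairs of its choice, and must then output a stationary policy $\hat\pi$. Let $g(\hat\pi)$ be its average cost.

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.4 hold with $q=\infty$, and that $|\Delta|\le1$ under each kernel $P_j$. Then there is an algorithm with*
$$\mathbb E\,g(\hat\pi)-g^*\le\tilde O(N^{-\beta'}),\qquad \beta'=\min\Big\{\frac12,\ \frac{\alpha-m}{d+1}\Big\}.$$

The proofs of Theorems 3.1–3.3 are in Appendices A and B.

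### 3.4 A Queue Whose Optimal Policy Is Heavy-Tailed

All three theorems are sharp. The example is a server that can work slowly, at speed $\varepsilon$, or stop for a setup after which it works at speed $b_-$. During the setup, jobs accumulate at speed $b_+$. The stabilizing policy aborts long setups.

The following calculation gives the intuition. Draining from level $\ell$ costs about $\ell^m/(m\varepsilon)$ at the slow speed and $\kappa\ell^m/(mb_-)$ at the fast one. Waiting for one more arrival costs about $(\kappa/b_++1/\varepsilon)\ell^p$, including the later service of that job. Waiting therefore pays off if the setup ends at that arrival with probability just above $\alpha_0/\ell$. With this probability, the optimal policy lets the queue reach level $\ell$ with probability about $\ell^{-\alpha_0}$. A learner must then make costly decisions at states it has rarely seen.

**Theorem 3.4.** *Fix any admissible $p,q,\kappa,b_\pm,\varepsilon,d$. There are $r$ and $H$ such that, with $K=J=3$, the following hold.*

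*(a) There is an MDP satisfying Assumptions 3.1–3.3 in which, under every optimal stationary policy, all stationary moments of $L$ of order above $\alpha-1$ are infinite. In this MDP, for large $R$, every stationary policy that agrees with $\pi_0$ on $\{L>R\}$ has excess average cost $\gtrsim R^{m-\alpha}/\log^4R$.*

*(b) For each large $T$, there is a finite family of MDPs that satisfy Assumptions 3.1–3.4 and differ only in the vectors $\theta_\tau$, such that every algorithm has $\mathrm{Reg}(T)\gtrsim T^\beta/\log^4T$ on some member.*

*(c) In the setting of Theorem 3.3, for each large $N$ there is such a family for which every algorithm has $\mathbb E\,g(\hat\pi)-g^*\gtrsim N^{-\beta'}/\log^4N$ on some member.*

The proof is in Appendix C.

*Remark.* On a single trajectory, $\pi_0$ must be known; its existence is not enough. Take states $(\ell,j)$ with $1\le j\le\ell$, level $\ell$, four actions, and initial state $(1,1)$. At each state with $\ell>1$, one independently and uniformly chosen action leads to $(\ell-1,\min\{j+1,\ell-1\})$. All other actions lead to $(\ell+1,j)$. At a new state with $\ell-j\ge2$, any learner changes $\ell-j$ by $+1$ with probability $3/4$ and by $-2$ otherwise, while $\ell+2j$ increases by one. So with positive probability $\ell-j\ge2$ from time $2$ on, no state repeats, and $\ell\ge t/3$. The regret is then of order $T^{m}$.

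## 4 Application to Queues with Unknown Dynamics

Consider $d\ge1$ queues with lengths $x\in\mathbb N^d$, a fixed number (at least three) of server modes, and a fixed number (at least three) of actions. The state space is a known set of pairs $(x,\text{mode})$. In each step at most one job arrives, moves or leaves. The transition probabilities are unknown and may depend arbitrarily on the state and action. The cost is $L=1+|x|$, where $|x|$ is the number of jobs. Assumptions 3.2 and 3.3 hold with $\varepsilon\in(0,1)$ and with $r,H$ fixed and large enough.

**Corollary 4.1.** *For this class, the minimax regret is $\tilde\Theta(T^\beta)$ and the minimax excess cost with a simulator is $\tilde\Theta(N^{-\beta'})$, where*
$$\beta=\max\Big\{\frac12,\ \frac{(d+2)(1-\varepsilon)}{d+2-(d-2)\varepsilon}\Big\},\qquad \beta'=\min\Big\{\frac12,\ \frac{4\varepsilon}{(d+1)(1-\varepsilon)}\Big\}.$$
*In particular, regret $\tilde O(\sqrt T)$ is attainable if and only if $\varepsilon\ge(d+2)/(d+6)$.*

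*Proof.* Here $p=\kappa=b_\pm=1$ and $q=\infty$, so $\alpha=2(1+\varepsilon)/(1-\varepsilon)$. Theorems 3.2 and 3.3 apply with one type per state-action pair. For these parameters, the MDPs of Appendix C belong to the class. A learner that sees only states has no more information than the learner considered there. ∎

*Remark.* If $\varepsilon<3/7$, then $\alpha<5$, and the optimal policy in Theorem 3.4(a) has a cost with infinite fourth moment. The hypotheses used for the actor in [3] and the critic in [4] can therefore fail at the policy that one is trying to learn.

*Remark.* The slow rate does not require many parameters. With $d=0$ and the other parameters as above, the family in Appendix C.2 has a single unknown bit. It still forces regret $T^{(1-\varepsilon)/(1+\varepsilon)}$, up to logarithms.

## 5 Conclusion

We determined, up to logarithms, how fast the optimal average cost of a countable MDP can be learned from one stabilizing policy. A single exponent $\alpha$ controls the tails of the optimal policy, the error of truncation, the regret, and the sample complexity.

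Our algorithms are model-based. It is open whether an actor-critic method attains the same rates, which would require a critic for heavy-tailed policies. We have not optimized constants or logarithms. The lower bounds concern the class defined by the drift condition, and do not exclude faster rates under additional structure.

## Appendix A: Proof of the Main Theorems 3.1, 3.2 and 3.3

**Common notation:** If $q=\infty$, Assumption 3.1 also holds with $q=\max\{\alpha_0,2m\}$, which leaves $\alpha$ unchanged. So in Appendices A and B we take $q$ finite. When the state and action are clear, we write $L$, $c$ and $P$ for $L(s)$, $c(s,a)$ and $P(\cdot|s,a)$. We put $\Delta f=f(s')-f(s)$ and $\iota=\log R$.

A move is *small* if $|\Delta|\le L/2$ and *large* otherwise. Since $q\ge2$, for $1\le k\le q$,
$$\mathbb E[|\Delta|^k;\text{ large}]\le(L/2)^{k-q}\lesssim L^{k-2}. \tag{3}$$
Define $h_+=1/(m\varepsilon)$, $h_-=\kappa/(mb_-)$ and $X=h_+-h_->0$. Then (1) gives
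$$(\alpha_0-m)X=\kappa\Big(\frac1{b_+}+\frac1{b_-}\Big),\qquad \alpha_0X=\frac\kappa{b_+}+\frac1\varepsilon. \tag{4}$$
We often use a consequence of telescoping: if $f\ge0$ and a stationary policy satisfies $c+Pf\le f+\gamma$ at every state, then its average cost is at most $\gamma$.

The following five lemmas are proved in Appendix B.

**Lemma A.1.** *There are constants $A_1,A_2\ge0$ such that $V_0=h_+L^m+A_1L^p+A_2L$ satisfies $c+PV_0\le V_0+C\mathbf 1_{\mathcal C}$ under $\pi_0$.*

**Lemma A.2.** *We have $g^*\le C$, and there is $h\ge0$ with $h+g^*=\min_a\{c+Ph\}$ and*
$$h_-L^m-CL^{m-1}\le h\le h_+L^m+CL^{m-1}.$$
*A policy $\pi^*$ that attains the minimum is optimal.*

Let $\sigma^2(s)=\mathbb E[(\Delta h)^2;\text{ small}]$ under $\pi^*$. The next lemma is the central step.

**Lemma A.3.** *Let $\delta\in(0,1]$ and $m\le k\le\alpha-\delta$. There is a function $v$ with the following properties, where the constants do not depend on $k$ or $\delta$.*

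*(a) $\delta L^k/C\le v\le CL^k+C\delta^{-2\alpha}$.*

*(b) Under $\pi^*$, $\ Pv\le v-(\delta/C)\big(L^{k-1}+L^{k-2m}\sigma^2\big)+C\delta^{-2\alpha}$.*

*(c) For any two states, $|\Delta v|\lesssim L^{k-m}|\Delta h|+L^{k-1}|\Delta|$ if the move is small, and $|\Delta v|\lesssim|\Delta|^k$ if it is large.*

**Lemma A.4.** *Fix $k\in(m,\alpha]$ and put $\lambda_k(s)=R^{m-k}L^{k-2m}/\iota^3$. For large $R$, there is a plan function $f_*$ such that, at each active state and for $0\le\lambda\le\lambda_k(s)$, the action $\pi^*(s)$ satisfies*
$$c+P\bar f_*+\lambda\,\mathrm{Var}_P\bar f_*+R^{m-k}L^{k-1}\le f_*+g^*+C\iota^{2\alpha+1}R^{m-k}+\lambda\iota^3R^{2m-q}\mathbf 1\{q<2m\}.$$
*Moreover, $|\Delta\bar f_*|\lesssim\iota L^m$ for any move with $|\Delta|\le1$ from an active state.*

**Lemma A.5.** *(a) Let $f$ be a plan function. At an inactive state, $c+Pf\le f$ under $\pi_0$. At an active state, $Pf\le P\bar f+CR^{m-q}$ under every action.*

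*(b) Suppose that $f$ has oscillation at most $B$ on the union of the supports of $Q$ and $Q'$. Then for every $\lambda>0$,*
$$Q'f\le Qf+\lambda\,\mathrm{Var}_Qf+(B+1/\lambda)\,\mathsf H^2(Q,Q').$$

We also need two facts about estimation. First, the empirical law $\hat\theta$ of $n$ independent draws from a law $\theta$ on $J$ points satisfies $\mathbb P(\mathrm{KL}(\hat\theta\|\theta)>x)\le(n+1)^Je^{-nx}$ [20, Theorem 11.2.1]. Since $\mathsf H^2\le\mathrm{KL}$,
$$\mathbb P\big(\mathsf H^2(\theta,\hat\theta)>\chi/n\big)\le(n+1)^Je^{-\chi}. \tag{5}$$
By data processing, the Hellinger distance between two next-state laws is at most that between their vectors $\theta$.

Second, let $\ell_\tau$ be the lowest level at which type $\tau$ occurs. Grouping the types by dyadic ranges of $\ell_\tau$ gives
$$\sum_{\tau:\,\ell_\tau\le R}\ell_\tau^{-d}\lesssim\log R. \tag{6}$$

**Proof of Theorem 3.1.** (a) Choose $k$ with $\max\{m,j+1\}\le k<\alpha$, and put $\delta=\min\{1,\alpha-k\}$. Sum Lemma A.3(b) along a trajectory of $\pi^*$ and use $v\ge0$.

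(b) Apply Lemma A.4 with $k=\alpha$ and $\lambda=0$. Play $\pi^*$ at the active states of $f_*$ and $\pi_0$ elsewhere. By Lemma A.5(a) and $q\ge\alpha$, this policy satisfies $c+Pf_*\le f_*+g^*+\tilde O(R^{m-\alpha})$ at every state. ∎

**Proof of Theorem 3.2.**

*Step 1: Failure of the confidence sets.* Let $t_*$ be the first time at which some $\Theta_\tau$ misses $\theta_\tau$. The successive outcomes of a type are i.i.d., and at most $KR^d\lesssim T$ types are tracked. So (5) and a union bound give $\mathbb P(t_*<T)\lesssim T^{-m^2}$. Minkowski's inequality gives $\|L(S_t)\|_{L^m}\le r+t$. By Hölder's inequality, the expected cost from time $t_*$ on is at most
$$T(r+T)^p\,\mathbb P(t_*<T)^{1/m}\lesssim1.$$

*Step 2: Optimism.* On $\{L\le R\}$, the inequality $k\le2m+d$ gives
$$\iota^3\lambda(s)=R^{-m}(L/R)^d\le R^{-m}(L/R)^{k-2m}=\iota^3\lambda_k(s).$$
Also, $\lambda(s)\iota^3R^{2m-q}\le R^{m-q}\le R^{m-k}$. Before $t_*$ the true laws are available to the planner, so Lemma A.4 provides a feasible solution of (2). The value in force at time $t<t_*$ therefore satisfies
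$$\gamma_t\le g^*+C\iota^{2\alpha+1}R^{m-k}+1/T.$$

*Step 3: One-step inequality.* Let $f_t$ be the plan function in force at time $t$. If $S_t$ is active, let $w_t$ be the Hellinger distance between $Q_{S_t}$ and the true law. Otherwise put $w_t=0$. At active states $D\le1/\lambda(S_t)$, provided $R_0$ is large. Inequality (2) and Lemma A.5 give, at every state,
$$c(S_t,A_t)+\mathbb E[f_t(S_{t+1})\mid\mathcal F_t]-f_t(S_t)\le\gamma_t+\frac{2w_t^2}{\lambda(S_t)}+CR^{m-q}, \tag{7}$$
where $\mathcal F_t$ is the history up to time $t$.

*Step 4: Summation.* Let $t<t_*$, and suppose that the type played at time $t$ has been used $n$ times before. Its last reset used at least $n/2$ samples, so $w_t^2\le8\chi/\max\{1,n\}$. By (6),
$$\sum_{t<T\wedge t_*}\frac{w_t^2}{\lambda(S_t)}\le R^{m+d}\iota^3\sum_{\tau:\,\ell_\tau\le R}\ell_\tau^{-d}\cdot8\chi(2+\log T)\le\tilde O(R^{m+d}).$$
The plan changes at most $KR^d(1+\log_2T)$ times. Any two plan functions differ by at most $D$, and $f_0(S_0)\le D$. Hence
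$$\sum_{t<T\wedge t_*}\big(f_t(S_t)-f_t(S_{t+1})\big)\le\tilde O(R^{m+d}).$$
Summing (7) up to the stopping time $T\wedge t_*$ and adding Step 1 gives
$$\mathrm{Reg}(T)\le\tilde O\big(TR^{m-k}+R^{m+d}\big)=\tilde O\big(T^{(m+d)/(k+d)}\big).$$
For $k=\min\{\alpha,2m+d\}$, this exponent equals $\beta$. ∎

**Proof of Theorem 3.3.** We may assume that $N$ is large, since otherwise we can output $\pi_0$. Put
$$k=\min\Big\{\alpha,\ m+\frac{d+1}2\Big\},\qquad R=\Big(\frac N{\log^6N}\Big)^{1/(d+1)},\qquad \chi=(J+\alpha+1)\log(2N).$$
Sample each type with $\ell_\tau\le R$ exactly $n_\tau=\lceil8\chi\iota^3R^{d+1}\ell_\tau^{-d}\rceil$ times. By (6), this uses at most $N$ samples. Let $\Theta_\tau=\{\theta:\mathsf H^2(\theta,\hat\theta_\tau)\le\chi/n_\tau\}$.

We now plan pessimistically. Choose a plan function $f$, actions $a(s)$, and $\gamma\ge0$ within $1/N$ of its infimum, such that
$$c(s,a(s))+Qf\le f(s)+\gamma\quad\text{for all active }s\text{ and all }Q\in\mathcal P(s,a(s)). \tag{8}$$
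Output $a(s)$ at active states and $\pi_0$ elsewhere. Since jumps are bounded, $f=\bar f$ on all successors of active states.

By (5), with probability $1-O(N^{-\alpha})$ every set contains its true vector. On this event, $g(\hat\pi)\le\gamma$ by (8) and Lemma A.5(a).

To bound $\gamma$, let $s$ be active for $f_*$ and let $Q\in\mathcal P(s,\pi^*(s))$. Then
$$\mathsf H^2(P,Q)\le\frac{4\chi}{n_\tau}\le\frac{L^d}{2\iota^3R^{d+1}},\qquad \frac1{\lambda_k}=\iota^3L^m(R/L)^{k-m}\ge\iota^3L^m.$$
By the last claim of Lemma A.4, $1/\lambda_k$ exceeds the oscillation of $f_*$ over the successors of $s$. Lemma A.5(b) and $2(k-m)\le d+1$ then give
$$Qf_*-Pf_*-\lambda_k\mathrm{Var}_Pf_*\le L^{m-1}(L/R)^{d+1-(k-m)}\le R^{m-k}L^{k-1}.$$
Here $q\ge2m$, so Lemma A.4 shows that $f_*$ and $\pi^*$ satisfy (8) with $\gamma=g^*+\tilde O(R^{m-k})$.

On the complementary event, $\hat\pi$ still agrees with $\pi_0$ on $\{L>R\}$. Thus $c+PV_0\le V_0+CR^m$ everywhere, and $g(\hat\pi)\lesssim R^m$. This event contributes $O(R^mN^{-\alpha})=O(R^{m-k})$. Finally, $(k-m)/(d+1)=\beta'$. ∎

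## Appendix B: Proof of the Lemmas Used in the Main Theorems

**Proof of Lemma A.1.** Use Taylor's formula on small moves and (3) on large moves. For $1\le k\le q$ this gives
$$\mathbb E\,\Delta(L^k)=kL^{k-1}\mathbb E\Delta+O(L^{k-2}).$$
So under $\pi_0$ and outside $\mathcal C$,
$$PV_0-V_0\le-L^p+CL^{p-1}+A_1\big(-p\varepsilon L^{p-1}+CL^{p-2}\big)-A_2\varepsilon.$$
Take $A_1=(C+1)/(p\varepsilon)$. The function $A_1CL^{p-2}-L^{p-1}$ is bounded above on $[1,\infty)$. A large $A_2$ therefore makes the right side at most $-L^p\le-c$. On $\mathcal C$, $c+PV_0$ is bounded. ∎

**Proof of Lemma A.2.** For $\varrho\in(0,1)$, let $V_\varrho$ be the optimal $\varrho$-discounted cost. Lemma A.1 gives $V_\varrho\le V_0+C/(1-\varrho)$. Put $g_\varrho=(1-\varrho)\inf V_\varrho\le C$ and $h_\varrho=V_\varrho-\inf V_\varrho$. The discounted Bellman equation reads
$$h_\varrho+g_\varrho=\min_a\{c+\varrho Ph_\varrho\}.$$
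Choose a state $s_\varrho$ with $h_\varrho(s_\varrho)\le1$. The equation gives $\kappa L(s_\varrho)^p\le g_\varrho+1$, so $L(s_\varrho)\le C$. From any state one can follow $\pi_0$ to $\mathcal C$, move to $s_\varrho$ by Assumption 3.3, and then act optimally. Hence $0\le h_\varrho\le V_0+C$.

Take a sequence $\varrho\uparrow1$ along which $g_\varrho\to g$ and $h_\varrho\to h$ pointwise. Since $PV_0<\infty$, dominated convergence gives $h+g=\min_a\{c+Ph\}$. As $h\ge0$, the policy $\pi^*$ has average cost at most $g$. For any policy, $g_\varrho\le(1-\varrho)\sum_t\varrho^t\,\mathbb Ec(S_t,A_t)$. The upper limit of Abel means is at most that of Cesàro means, so $g\le g^*$. Thus $g=g^*$ and $\pi^*$ is optimal. The upper bound on $h$ follows from $h\le V_0+C$.

For the lower bound, run $\pi^*$ from $s$ for $n=\lceil L/b_-\rceil$ steps. We have $\mathbb EL(S_t)\ge L-b_-t$. By $h\ge0$ and Jensen's inequality,
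$$h(s)\ge\sum_{t<n}\big(\kappa(L-b_-t)^p-g^*\big)\ge\frac{\kappa L^m}{mb_-}-CL.$$
Since $L\le L^{m-1}$, the claim follows. ∎

**Proof of Lemma A.3.** For $\ell>0$ and $z\ge0$, put $y=z/\ell^m-h_-$. At $(\ell,z)=(L(s),h(s))$, Lemma A.2 gives
$$-C/L\le y\le X+C/L.$$
Choose a constant $Y$ with $Y\ge1+y^2$ at all states. Let $\nu=\delta/C_1$, where the constant $C_1$ is large. Define
$$F(y)=y+\nu(Y-y^2),\qquad W(\ell,z)=\ell^kF(y),\qquad v(s)=W(L(s),h(s))+C_2\delta^{-2\alpha}.$$
For large $C_1$, we have $F'=1-2\nu y\in[1/2,2]$ at all states.

*Parts (a) and (c).* Since $\nu-C/L\le F\le C$, we have
$$\tfrac12\nu L^k-C\nu^{1-k}\le W\le CL^k.$$
This gives (a) for large $C_2$.

For a small move, consider the segment from $(L(s),h(s))$ to $(L(s'),h(s'))$. On it, $\ell\asymp L$ and $y$ is bounded. Therefore, on this segment,
$$|W_\ell|\lesssim L^{k-1},\quad |W_z|\lesssim L^{k-m},\quad |W_{\ell\ell}|\lesssim L^{k-2},\quad |W_{\ell z}|\lesssim L^{k-m-1},\quad W_{zz}=-2\nu\ell^{k-2m}. \tag{9}$$
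For a large move, both levels are at most $3|\Delta|$, and $|W|\lesssim\ell^k$ at both ends. These bounds prove (c).

*Part (b), first-order term.* Write $\Delta v=W_\ell\Delta+W_z\Delta h+\mathcal E$, with the derivatives evaluated at $s$. They are
$$W_\ell=L^{k-1}\big(kF-m(y+h_-)F'\big),\qquad W_z=L^{k-m}F'.$$
Let $u=\mathbb E\Delta\in[-b_-,b_+]$. Under $\pi^*$ we have $\mathbb E\Delta h=g^*-c\le g^*-\kappa L^p$. Using $mh_-=\kappa/b_-$ and $m\ge2$,
$$\mathbb E[W_\ell\Delta+W_z\Delta h]\le L^{k-1}B(u)+CL^{k-2},\qquad B(u)=u(kF-myF')-\kappa F'\Big(1+\frac u{b_-}\Big).$$
The function $B$ is affine, so it suffices to check the two endpoints. We have
$$kF-myF'=(k-m)y+\nu\big(k(Y-y^2)+2my^2\big),$$
which lies between $\nu-C/L$ and $(k-m)X+C\nu+C/L$. Consequently $B(-b_-)\le-b_-\nu+C/L$. By (4),
$$B(b_+)\le b_+(k-m)X-\kappa\Big(1+\frac{b_+}{b_-}\Big)+C\nu+\frac CL=-b_+X(\alpha_0-k)+C\nu+\frac CL.$$
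Since $\alpha_0-k\ge\delta$, a large $C_1$ gives $B(u)\le-\delta/C+C/L$ for all admissible $u$.

*Part (b), remainder.* On a small move, Taylor's formula, (9) and Young's inequality give
$$\mathcal E\le-\frac\delta CL^{k-2m}(\Delta h)^2+CL^{k-m-1}|\Delta h||\Delta|+CL^{k-2}\Delta^2\le-\frac\delta{2C}L^{k-2m}(\Delta h)^2+\frac{C'}\delta L^{k-2}\Delta^2.$$
On a large move, $|\Delta h|\lesssim|\Delta|^m$ and $k\ge m$, so $|\mathcal E|\lesssim|\Delta|^k$. Taking expectations and using (3),
$$Pv-v\le-\frac\delta C\big(L^{k-1}+L^{k-2m}\sigma^2\big)+\frac C\delta L^{k-2}.$$
If $L\ge2C^2/\delta^2$, the last term is at most half of $\delta L^{k-1}/C$. Otherwise it is $O(\delta^{-2\alpha})$. This proves (b). ∎

**Proof of Lemma A.4.** Let $\delta=1/\iota$ and $k'=k-\delta$. For large $R$ we have $k'\ge m$, and $R^{-k'}=eR^{-k}$. Take $v$ from Lemma A.3 with exponent $k'$. For a large constant $C_3$, define
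$$\varphi=h+C_3\,\iota R^{m-k'}v,\qquad f_*=\min\{\varphi,\Psi\}.$$
If $L>R$, Lemma A.3(a) gives $\varphi\ge(C_3/C)L^m\ge\Psi$. On $\mathcal C$, we have $\varphi\lesssim\iota^{2\alpha+1}$, which is less than $R^m$ for large $R$. So $f_*$ is a plan function.

Fix an active state. There $L\le R$, $\bar f_*=f_*=\varphi$ and $(L/R)^{k'}\ge(L/R)^k$. Since $\bar f_*\le\varphi$ everywhere, Lemmas A.2 and A.3(b) give
$$c+P\bar f_*\le f_*+g^*-2R^{m-k}\big(L^{k-1}+L^{k-2m}\sigma^2\big)+C\iota^{2\alpha+1}R^{m-k}. \tag{10}$$

Next, $|\Delta\bar f_*|$ is at most $D$, and at most $\max\{|\Delta\varphi|,|\Delta\Psi|\}$. By Lemma A.3(c),
$$|\Delta\bar f_*|\lesssim\iota\big(|\Delta h|+L^{m-1}|\Delta|\big)\ \text{ on small moves},\qquad |\Delta\bar f_*|\lesssim\iota\min\{R,|\Delta|\}^m\ \text{ on large moves}.$$
This proves the last claim of the lemma. Moreover, $\mathbb E\min\{R,|\Delta|\}^{2m}$ is at most $1$ if $q\ge2m$, and at most $R^{2m-q}$ otherwise. Hence, for large $R$,
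$$\mathrm{Var}_P\bar f_*\le\mathbb E(\Delta\bar f_*)^2\le\iota^3\big(\sigma^2+L^{2m-2}+R^{2m-q}\mathbf 1\{q<2m\}\big).$$
For $\lambda\le\lambda_k$, we have $\lambda\iota^3(\sigma^2+L^{2m-2})\le R^{m-k}(L^{k-2m}\sigma^2+L^{k-1})$. Combining these bounds with (10) proves the lemma. ∎

**Proof of Lemma A.5.** (a) An inactive state lies outside $\mathcal C$. So under $\pi_0$, Lemma A.1 gives $c+Pf\le c+P\Psi\le\Psi=f$.

From an active state, $f(s')>D$ requires $L(s')>2R$, and hence $|\Delta|>R$. In that case $f(s')\lesssim|\Delta|^m$. Finally, $\mathbb E[|\Delta|^m;|\Delta|>R]\le R^{m-q}$.

(b) Write $Q'-Q=2\sqrt Q(\sqrt{Q'}-\sqrt Q)+(\sqrt{Q'}-\sqrt Q)^2$ and sum against $f-Qf$. By the Cauchy–Schwarz inequality, with $\mathsf H=\mathsf H(Q,Q')$,
$$Q'f-Qf\le2\mathsf H\sqrt{\mathrm{Var}_Qf}+B\mathsf H^2\le\lambda\mathrm{Var}_Qf+(B+1/\lambda)\mathsf H^2.\qquad∎$$

## Appendix C: Proof of Theorem 3.4

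### C.1 The Queue with Setups

Let $n=\max\{1,\lceil d\rceil\}$. The states are the empty state $o$, which is the initial state, and the pairs $(x,\text{mode})$ with $x\in\mathbb N^n\setminus\{0\}$. The modes are *slow*, *fast* and *setup*. The level is $\ell=1+|x|$. The actions are $0,1,2$, and $\pi_0$ always plays $0$. We take $r=\ell_0$, a large integer chosen below.

- **Slow and fast modes.** In slow mode the cost is $\ell^p$ and a job leaves with probability $\varepsilon$. In fast mode the cost is $\kappa\ell^p$ and a job leaves with probability $b_-$. Jobs leave from the first nonempty queue. The mode persists until $o$ is reached, and actions have no effect.
- **Setup mode.** The cost is $\kappa\ell^p$, and a job arrives with probability $b_+$. It joins queue $i$ with probability $(x_i+1)/(|x|+n)$. Below level $\ell_0$, actions have no effect and the setup continues. At a level $\ell\ge\ell_0$, an arrival ends the setup with probability $z_\ell$. The new mode is then fast under the *right* action $1$, and slow under the *wrong* action $2$.
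- **Aborting.** In setup mode at a level $\ell\ge\ell_0$, action $0$ instead has the cost and transition law of $(x,\text{slow})$.
- **Empty state.** The cost is $1$. For each $\ell\ge2$, with probability $\omega\mu_\ell$ the system moves to a uniformly chosen setup state of level $\ell$. Otherwise it stays at $o$. Here $\mu_2=1$, and for $\ell\ge3$, $\mu_\ell=\ell^{-q-1}\log^{-2}\ell$, read as $0$ if $q=\infty$.

Arrivals follow Pólya's urn, which preserves the uniform law on levels. Indeed, the transition probabilities into a point $x$ sum to $|x|/(|x|-1+n)$, which depends only on $|x|$.

We choose $z_\ell$ and $\omega$ so that the optimality equation has an explicit solution with average cost $2$. Put $h(o)=0$ and
$$h_{\rm slow}(\ell)=\sum_{j=2}^\ell\frac{j^p-2}\varepsilon,\qquad h_{\rm fast}(\ell)=\sum_{j=2}^\ell\frac{\kappa j^p-2}{b_-},\qquad h_{\rm set}(\ell)=h_{\rm slow}(\ell)-\frac{\ell^m}{\log^2\ell}\quad(\ell\ge\ell_0).$$
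Consider the equation
$$h_{\rm set}(\ell)=\frac{\kappa\ell^p-2}{b_+}+(1-z_\ell)h_{\rm set}(\ell+1)+z_\ell h_{\rm fast}(\ell+1).$$
For $\ell\ge\ell_0$ it defines $z_\ell$. For $2\le\ell<\ell_0$ we put $z_\ell=0$, and it defines $h_{\rm set}(\ell)$. By (4), for $\ell\ge\ell_0$,
$$z_\ell=\frac{(\kappa/b_++1/\varepsilon)\ell^p}{X\ell^m}\big(1+O(\log^{-2}\ell)\big)=\frac{\alpha_0}\ell\big(1+O(\log^{-2}\ell)\big).$$
For large $\ell_0$, these numbers lie in $(0,1/2)$. Since $\sum1/(\ell\log^2\ell)<\infty$,
$$\prod_{\ell\le j<\ell'}(1-z_j)\asymp(\ell/\ell')^{\alpha_0}\qquad(2\le\ell\le\ell'). \tag{11}$$

Finally, put $\omega=1/\sum_\ell\mu_\ell h_{\rm set}(\ell)$. The sum is finite because $q>m$. As $\ell_0\to\infty$, we have $\min h_{\rm set}\to\infty$, and so $\omega\to0$. For finite $q$ we also have $\sum\mu_\ell\ell^q<\infty$. Thus, for large $\ell_0$, the law at $o$ is well defined and satisfies Assumption 3.1. At the other states, Assumptions 3.1 and 3.2 are immediate.

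Define the *gap* $G(s,a)=c+Ph-h-2$. By construction it vanishes, with two exceptions:
$$G=\frac{\ell^m}{\log^2\ell}\ \text{ for an abort},\qquad G=b_+z_\ell\,(h_{\rm slow}-h_{\rm fast})(\ell+1)\gtrsim\ell^p\ \text{ for a wrong action}.$$
For every policy, telescoping gives
$$\mathbb E\sum_{t<T}c(S_t,A_t)-2T=\mathbb E\sum_{t<T}G(S_t,A_t)-\mathbb Eh(S_T). \tag{12}$$

**Excursions.** Each step at $o$ starts an *excursion*, which lasts until the next visit to $o$. For each excursion, draw in advance the course that the setup would take if it were never aborted, excluding the mode in which it ends. We call this the *script*. Its law does not depend on the past, or on the choices between actions $1$ and $2$.

Let $M$ be the level at which the script ends, with $M=1$ if the system stays at $o$. Under any policy, the excursion stays at or below $M$. By (11), for large $\ell$,
$$\frac{\ell^{-\alpha}}{\log^2\ell}\lesssim\mathbb P(\text{the script visits level }\ell\text{ in setup mode})\le\mathbb P(M\ge\ell)\lesssim\ell^{-\alpha}. \tag{13}$$
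For the upper bound, an entry at level $j$ contributes at most $C\mu_j(j/\ell)^\alpha$. For the lower bound, use entry at level $2$ if $\alpha=\alpha_0$, and entry in $[\ell/2,\ell]$ if $\alpha=q$.

Generate the departures from uniform variables, also drawn in advance. The length of the excursion is then at most
$$\Lambda=1+(\text{length of the script})+(\text{time for $M$ departures at the slow speed}).$$
The pair $(M,\Lambda)$ is independent of the past, and $\mathbb E[\Lambda\mid M]\lesssim M$. So under every policy, excursions have bounded mean length and bounded mean cost. Each state can be reached within one excursion with positive probability, and $\pi_0$ leads from $\mathcal C$ to $o$ at bounded expected cost. Thus Assumption 3.3 holds.

Put $\rho=(\alpha-m)/(\alpha-1)$. Then $0<\rho<1$ and $m+\rho<\alpha$. Summing over the starting time of the last excursion begun before $T$,
$$\mathbb E|h(S_T)|\lesssim\mathbb EL(S_T)^m\le\mathbb E\big[M^m\min\{\Lambda,T\}\big]\lesssim T^{1-\rho}\,\mathbb EM^{m+\rho}\lesssim T^{1-\rho}. \tag{14}$$
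By (12) and (14), $g^*=2$. By the renewal-reward theorem, every stationary policy $\pi$ satisfies
$$g(\pi)-g^*\asymp\mathbb E_\pi[\text{total gap of one excursion}]. \tag{15}$$

### C.2 Hiding the Right Action

Fix a large integer $R$. The *shell* is the set of setup states with $R\le\ell<2R$. It has $\asymp R^n$ states. Divide it into
$$n_R=\min\{|\text{shell}|,\lfloor R^d\rfloor\}\asymp R^d$$
cells whose sizes differ by at most one. In each cell, exchange the names of actions $1$ and $2$ according to an independent fair bit. This relabeling preserves everything proved in Section C.1.

We now put this family in the form of Assumption 3.4. Let $\zeta=\max_{R\le\ell<2R}b_+z_\ell\asymp1/R$. For each cell, actions $1$ and $2$ form two types. Their outcome is "none" with probability $1-\zeta$. Otherwise it is a *signal*, which reads "fast" for the right action and "slow" for the wrong one.

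After a signal, with probability $b_+z_\ell/\zeta$, a job arrives and the setup ends in the signalled mode. In all remaining cases, the state follows its conditional law given that the setup does not end. These kernels are known, and they reproduce $P$. All other pairs share one type, whose kernels $P_j$ all equal $P$. So Assumption 3.4 holds with $K=J=3$.

We include the signal times in the script. A cell is *revealed* once it has produced a signal, and *hidden* before that. The likelihood of a history does not involve the bits of hidden cells, so these bits remain uniform given the history.

**Lemma C.1.** *There is a constant $c_1>0$ with the following property. Condition on a history at the start of an excursion in which at most $c_1n_R$ cells are revealed. Then, for any learner, the expected total gap of that excursion is $\gtrsim R^{m-\alpha}/\log^4R$. The same bound holds, for any fixed bits, for a policy that plays $0$ on $\{L>R\}$.*

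*Proof.* Let $E$ be the event that the script visits level $R$ in setup mode and then reaches level $2R$ without a signal. At each level, a signal occurs with probability at most $\zeta/b_+\lesssim1/R$. Hence (13) gives
$$\mathbb P(E)\gtrsim R^{-\alpha}/\log^2R.$$

Let $Z$ be the event of an abort at some level $\ell<2R$. At the moment of such an abort, the conditional probability of $E$ is $\lesssim(\ell/R)^{\alpha_0}\lesssim(\ell/R)^m$, by (11). The gap paid is at least $\ell^m/\log^2(2R)$. Therefore
$$\mathbb E[\text{gap from aborting}]\gtrsim\frac{R^m}{\log^2R}\,\mathbb P(E\cap Z). \tag{16}$$
For a policy that plays $0$ on $\{L>R\}$, we have $E\subset Z$. This proves the second claim.

Given $E$, the position of the script at each level of the shell is uniform. So the expected number of these $R$ positions that fall in a given cell is $\lesssim R/n_R$. For small $c_1$, the expected number in revealed cells is at most $R/2$. Let $E'\subset E$ be the event that at least $R/4$ of the positions lie in hidden cells. Markov's inequality gives $\mathbb P(E')\ge\mathbb P(E)/3$.

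On $E'\setminus Z$, the learner plays action $1$ or $2$ in hidden cells at least $R/4$ times. Given the history at the time of play, each such play is wrong with probability $1/2$. A wrong play has gap $\gtrsim R^p$. Thus
$$\mathbb E[\text{gap from wrong actions}]\gtrsim R^p\,\mathbb E[\text{number of such plays}]\gtrsim R^m\,\mathbb P(E'\setminus Z).$$
Adding (16) gives an expected total gap $\gtrsim R^m\mathbb P(E')/\log^2R$. ∎

### C.3 Proof of the Lower Bounds

**Part (a).** By (15), an optimal stationary policy almost surely never aborts. Every excursion with $M\ge\ell$ then visits level $\ell$ on its way down. By (13), the stationary probability of level $\ell$ is $\gtrsim\ell^{-\alpha}/\log^2\ell$. So all moments of order above $\alpha-1$ are infinite. The claim about truncation follows from (15) and the second claim of Lemma C.1.

**Part (b), exponent $(m+d)/(\alpha+d)$.** We average over the bits. Let $R=\lceil(C_4T)^{1/(\alpha+d)}\rceil$, where $C_4$ is a large constant.

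By (13), each excursion produces $\lesssim R^{-\alpha}$ signals in expectation. The expected number of cells revealed by time $T$ is therefore $\lesssim TR^{-\alpha}\lesssim n_R/C_4$. By Markov's inequality, more than $c_1n_R$ cells are revealed with probability $\lesssim1/C_4$.

By Wald's identity, the expected number of excursions begun before $T$ is $\gtrsim T$. There are never more than $T$ of them. So for large $C_4$, the expected number that begin with at most $c_1n_R$ revealed cells is still $\gtrsim T$.

Complete the last excursion by playing action $0$ from time $T$ on. This adds a gap $\lesssim L(S_T)^m$. Lemma C.1, (12) and (14) now bound the average regret below by
$$\frac{TR^{m-\alpha}}{C\log^4R}-CT^{1-\rho}.$$
Since $\rho>(\alpha-m)/(\alpha+d)$, this is $\gtrsim T^{(m+d)/(\alpha+d)}/\log^4T$ for large $T$.

**Part (c), exponent $(\alpha-m)/(d+1)$.** Let $R=\lceil(C_4N)^{1/(d+1)}\rceil$. Each query, even if chosen adaptively, produces a signal with probability at most $\zeta\lesssim1/R$. For large $C_4$, with probability at least $1/2$, at most $c_1n_R$ cells are revealed by the $N$ queries. Conditionally on such data, Lemma C.1 applies to an excursion of $\hat\pi$. By (15), the average excess cost is $\gtrsim R^{m-\alpha}/\log^4R$.

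**Parts (b) and (c), exponent $1/2$.** Take two states, of levels $1$ and $2$, with cost $L^p$. From level $2$, the system returns with probability $b_-$. At level $1$, actions $1$ and $2$ move up with probabilities $b_+/2\pm\xi$, in an unknown order. Action $0$ duplicates action $1$. For small $\xi$, all the assumptions hold, after enlarging $H$ if necessary.

The optimality equation gives
$$h(2)-h(1)=\frac{2^p-1}{b_+/2-\xi+b_-}\asymp1.$$
So the worse action has gap $\asymp\xi$. Under any policy and at any time, the probability of being at level $1$ is bounded below.

Take $\xi=c_2/\sqrt T$ with $c_2$ small. By the chain rule and Pinsker's inequality, the laws of the observations in the two models are at total variation distance $\lesssim\xi\sqrt T=c_2$. The expected numbers of plays of the worse action in the two models therefore sum to at least $T/C-Cc_2T\gtrsim T$. In one of the models, the regret is $\gtrsim\xi T-O(1)\gtrsim\sqrt T$.

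With a simulator, take $\xi=c_2/\sqrt N$. By the same bound on total variation, in one of the two models $\hat\pi$ puts expected probability at least $1/4$ on the worse action. Its expected excess cost is then $\gtrsim N^{-1/2}$.

Taking the larger of the two lower bounds in each setting proves (b) and (c). ∎
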